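# Gradients Without Values: Which objectives can be optimized through sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit Diffusion trains a Langevin sampler with gradients computed from its own particles. For a Kullback–Leibler (KL) objective, two particles give an unbiased gradient, although no fixed number of particles gives an unbiased value. We show that this is the only phenomenon of its kind. If an objective has a bounded unbiased gradient estimator using $n$ particles, then it is a constant multiple of the log-partition function plus a functional that can be estimated without bias from $n-1$ particles. For smooth estimators the converse also holds. As a consequence, two evaluations of the potential train exactly three kinds of objectives: KL-regularized rewards, likelihoods and pairwise comparisons. We also determine the number of particles needed for every continuously differentiable $f$-divergence. It is finite if and only if $f''$ is a Laurent polynomial.

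## 1 INTRODUCTION

Marion et al. (2025) study problems of the form
$$\min_{\theta\in\mathbb R^p}\ \ell(\theta),\qquad \ell(\theta)=\mathcal F(\pi^\star(\theta)),$$
where $\pi^\star(\theta)$ is the output distribution of a sampler. Their algorithm, Implicit Diffusion, alternates sampling steps and parameter updates. It requires a map $\Gamma$ such that $\Gamma(\pi^\star(\theta),\theta)=\nabla\ell(\theta)$. As they point out, some such map always exists, and the real issue is to compute one from samples.

For Langevin dynamics they give two computable examples, one for an expected reward and one for a likelihood. Each can be estimated without bias from two points, and neither involves the normalizing constant of $\pi^\star(\theta)$. We ask for the complete list: *for which objectives $\mathcal F$ does a fixed batch of particles suffice?*

One source of examples is clear. If the value of $\mathcal F$ has a smooth unbiased estimator, differentiating that estimator gives an unbiased gradient. The likelihood does not arise in this way, because its value contains the log-partition function. One might expect many other objectives to become tractable upon differentiation. We prove that there is just one, up to linear combinations.

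Earlier characterizations cover either estimators that see only samples (Halmos, 1946; Bickel and Lehmann, 1969), or special families of objectives from which the normalizing constant cancels identically (Parry et al., 2012; Chen et al., 2023; Crucinio, 2025). Here the objective is arbitrary, and the estimator may combine samples with adaptive evaluations of the potential. Appendix B gives a detailed comparison.

**Main Contributions.**

- We prove a **structure theorem** (Theorem 4.1). A bounded gradient estimator with $n$ particles can be converted into a value estimator with $n-1$ particles, up to one multiple of $\log Z$.
- We classify all objectives trainable from **two points** (Corollary 4.2).
- We find the **exact number of particles** for $f$-divergences (Theorem 4.3). With a Hellinger or Jensen–Shannon regularizer, no fixed batch gives even the correct mean direction. For power divergences we also find the optimal exponential rate of decay of the bias (Proposition 4.4).
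- We show that **denoising diffusions** do not share the KL exception (Proposition 4.5).

**Notation.** We fix a probability measure $\nu$ on $\mathbb R^d$ with positive density $e^{-V_0}$, which plays the role of the pretrained model. The space $\mathcal W$ consists of the smooth functions on $\mathbb R^d$ that are bounded together with each derivative. For $\sigma\in\{0,1\}^L$ we write $|\sigma|=\sum_i\sigma_i$.

## 2 PROBLEM PRESENTATION

### 2.1 Potentials and rules

Write the Langevin potential as $V(\cdot,\theta)=V_0+W_\theta$ with $W_\theta\in\mathcal W$. For $W\in\mathcal W$, set
$$Z(W)=\int e^{-W}d\nu,\qquad \pi_W=\frac{e^{-W}}{Z(W)}\,\nu,\qquad F(W)=\mathcal F(\pi_W).$$
We assume that $dF(W)[h]=\frac{d}{dt}F(W+th)|_{t=0}$ exists for all $W,h\in\mathcal W$.

The two formulas of Marion et al. apply to any architecture for $W_\theta$. A formula with this property must handle $W_\theta=W+\theta h$, so it must estimate $dF(W)[h]$. Conversely, the chain rule recovers $\partial_i\ell(\theta)$ from $h=\partial_{\theta_i}W_\theta$.

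**Definition 2.1** (Rules). An *$(n,m)$-rule* receives independent particles $X_1,\dots,X_n\sim\pi_W$ and an independent random seed $U$. It reads its input, either $W$ or $(W,h)$, at the particles. It then reads the input at $m$ more points, each chosen as a measurable function of everything seen so far. A reading reveals the values and all spatial derivatives at that point. The rule outputs an integrable real random variable. We write $N=n+m$.

- A rule is *bounded* if, for every $M$, its output is bounded over all runs in which the values read lie in $[-M,M]$. The derivatives read are unrestricted.
- A rule is *smooth* if its points depend only on $(X,U)$ and its output is a function $g(X,U;v)$ of the vector $v$ of values read. Here $g$ must be $C^\infty$ in $v$, and $g$ and each of its $v$-derivatives must be bounded for bounded $v$, uniformly in $(X,U)$.

Smooth rules are bounded. Bounded rules may also clip, rank, or move the particles by Langevin or Metropolis steps. All rules may draw data points through the seed.

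**Definition 2.2** (Exact and faithful rules). A *value rule* for a functional $\Phi$ has mean $\Phi(W)$ for all $W$. An *exact gradient rule* for $\mathcal F$ has mean $dF(W)[h]$ for all $W,h$. A *faithful rule* has mean $\kappa(W)\,dF(W)[h]$ for some $\kappa(W)>0$.

Among rules whose mean is linear in $h$, faithfulness asks only that this mean always have the sign of the true derivative.

### 2.2 Examples

**Rewards and likelihoods.** For $\mathcal F(\pi)=-\mathbb E_\pi R$ with $R$ bounded, the derivative is $\operatorname{Cov}_{\pi_W}(R,h)$. Thus $R(X_1)(h(X_1)-h(X_2))$ is an exact $(2,0)$-rule. For $\mathcal F(\pi)=\mathrm{KL}(p_{\rm ref}\|\pi)$, the output $h(Y)-h(X_1)$ with $Y\sim p_{\rm ref}$ is an exact $(1,1)$-rule. These are the maps $\Gamma_{\rm rew}$ and $\Gamma_{\rm ref}$ of Marion et al.

**Powers of the normalizing constant.** We have
$$Z(W)=\mathbb E_\nu\, e^{-W},\qquad Z(W)^{-1}=\mathbb E_{\pi_W}e^{W}.\tag{1}$$
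The second formula is the harmonic mean identity (Newton and Raftery, 1994). So an extra reading buys a factor $Z$, and an extra particle buys a factor $1/Z$.

**Divergences.** For $f\in C^1(0,\infty)$, let $D_f(\pi)=\int f(d\pi/d\nu)\,d\nu$. If $\mathcal F(\pi)=D_f(\pi)-\mathbb E_\pi R$, then
$$dF(W)[h]=\operatorname{Cov}_{\pi_W}\big(R-f'(e^{-W}/Z(W)),\,h\big).\tag{2}$$
Here $Z$ appears inside $f'$, and the question is whether some estimator can remove it.

## 3 METHODS

### 3.1 Overview

A rule defines $\Gamma(p,\theta)$ as its mean output when the particles are drawn from $p$. It therefore gives a version of Implicit Diffusion with a fixed batch: move $n$ particles by one sampling step, apply the rule with $h=\partial_{\theta_i}W_\theta$, and update each $\theta_i$.

With small steps and under the usual ergodicity conditions, such a scheme follows the mean output of the rule at equilibrium (Benveniste et al., 1990). For a faithful rule this is a time change of the gradient flow of $\ell$, with no limit $n\to\infty$. This motivates Definition 2.2. Our results concern the equilibrium mean itself and need no mixing assumption.

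### 3.2 From values to gradients

Suppose that $F-c\log Z$ has a smooth $(n-1,m)$ value rule with output $g$. Let $\mathbf h$ be the vector of values of $h$ at the points it reads. Its mean is
$$Z^{1-n}\ \mathbb E\Big[g\prod_{i<n}e^{-W(x_i)}\Big],\qquad x_i\sim\nu\text{ independent}.$$
Differentiate under the expectation and use $d\log Z[h]=-\mathbb E_{\pi_W}h$. With one more particle $X_n$, we find that
$$\nabla_vg\cdot\mathbf h\;+\;g\sum_{i<n}\big(h(X_n)-h(X_i)\big)\;-\;c\,h(X_n)\tag{3}$$
is a smooth exact $(n,m)$ gradient rule. Its terms are ordinary differentiation, the REINFORCE correction (Williams, 1992), and the negative phase of contrastive learning.

### 3.3 From gradients to values

The natural inverse is
$$F(W)=F(0)+\int_0^1dF(tW)[W]\,dt.\tag{4}$$
When $n=0$, this turns a bounded gradient rule into a value rule. When $n\ge1$ it does not, since it needs samples from every $\pi_{tW}$ and we only have samples from $\pi_W$.

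We integrate along other paths. Cut space into small cubes, and on each cube use at random either $W$ or one of two constants. As the cubes shrink, $Z$ becomes affine in the mixing proportions, and the mean output of any bounded rule becomes a polynomial divided by $Z^n$. This ratio defines a closed differential form, which continues algebraically to negative proportions, where $Z$ can vanish.

Closedness forces the residue along $\{Z=0\}$ to be constant. The residue produces the term $c\log Z$. The other terms integrate to a pole of order at most $n-1$, which we realize with $n-1$ particles.

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 4.1 Langevin with general objectives

**Theorem 4.1.** *Let $n\ge1$ and $m\ge0$.*

1. *If $\mathcal F$ has a bounded exact $(n,m)$ gradient rule, there is a unique $c\in\mathbb R$ such that $F-c\log Z$ has a bounded $(n-1,m)$ value rule. If the gradient rule is smooth, the value rule can be taken smooth.*
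2. *If $F-c\log Z$ has a smooth $(n-1,m)$ value rule, then $\mathcal F$ has a smooth exact $(n,m)$ gradient rule.*
3. *The functional $\log Z$ has no value rule of any size, bounded or not.*

Thus (3) reaches every objective that has a smooth exact gradient rule, using the same numbers of particles and readings. Since $\mathrm{KL}(\pi_W\|\nu)=-\log Z-\mathbb E_{\pi_W}W$, we obtain, for smooth rules,
$$\{\text{objectives with a gradient rule}\}=\{\text{objectives with a value rule}\}\ \oplus\ \mathbb R\,\mathrm{KL}(\cdot\|\nu).$$
For two points the list is explicit.

**Corollary 4.2.** *Up to an additive constant, the objectives with a smooth exact gradient rule are:*

- *for $(n,m)=(2,0)$, the regularized rewards $\beta\,\mathrm{KL}(\pi\|\nu)-\mathbb E_\pi R$, with $\beta\in\mathbb R$ and $R$ bounded and measurable;*
- *for $(n,m)=(1,1)$, the likelihoods $-\int\log(d\pi/d\nu)\,d\lambda$, with $\lambda$ a finite signed measure;*
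- *for $(n,m)=(0,2)$, the comparison losses $\mathbb E\,\psi(U;W(Y)-W(Y'))$, where the law of $(U,Y,Y')$ is fixed and $\psi$ is smooth in the sense of Definition 2.1.*

The first two families contain the two examples of Marion et al. The third contains direct preference optimization (Rafailov et al., 2023).

### 4.2 Langevin with $f$-divergences

The negative results in the rest of this section hold for all rules, bounded or not.

**Theorem 4.3.** *Let $f\in C^1(0,\infty)$.*

1. *For $n,m\ge0$, the divergence $D_f$ has an exact $(n,m)$ gradient rule if and only if $f$ is smooth and, for some real coefficients $c_k$,*
$$t^2f''(t)=\sum_{k=1-m}^{n-1}c_kt^k.$$
*In that case it has a smooth rule.*
2. *Let $R$ be bounded, measurable and not almost everywhere constant. If $D_f(\pi)-\mathbb E_\pi R$ has a faithful rule of any size, then $f''$ is a Laurent polynomial.*

The largest exponent fixes the number of particles, and the smallest fixes the number of extra readings. Neither resource can replace the other.

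| Divergence | $t^2f''(t)$, up to a factor | Smallest $(n,m)$ |
|---|---|---|
| $\mathrm{KL}(\pi\Vert\nu)$ | $t$ | $(2,0)$ |
| $\mathrm{KL}(\nu\Vert\pi)$ | $1$ | $(1,1)$ |
| Jeffreys | $1+t$ | $(2,1)$ |
| $\chi^2(\pi\Vert\nu)$ | $t^2$ | $(3,0)$ |
| $\chi^2(\nu\Vert\pi)$ | $t^{-1}$ | $(0,2)$ |
| Squared Hellinger | $t^{1/2}$ | none |
| Jensen–Shannon | $t/(1+t)$ | none |

**Remark.** The obstruction depends on the scale on which the regularizer is measured. Consider $\mathcal F=\beta\mathsf R_\alpha-\mathbb E_\pi R$, where $\mathsf R_\alpha=\frac1{\alpha-1}\log\int(d\pi/d\nu)^\alpha d\nu$ is the Rényi divergence. With $\omega=e^{(1-\alpha)W}$, formula (2) gives
$$\mathbb E_{\pi_W}[\omega]\;dF(W)[h]=\frac{\alpha\beta}{1-\alpha}\operatorname{Cov}_{\pi_W}(\omega,h)+\mathbb E_{\pi_W}[\omega]\operatorname{Cov}_{\pi_W}(R,h).$$
The right side is the mean of a $(3,0)$-rule, which is therefore faithful. So three particles suffice with the regularizer $\mathsf R_{1/2}$. No fixed number suffices with the squared Hellinger distance $1-e^{-\mathsf R_{1/2}/2}$.

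When no exact rule exists, the bias can still be made exponentially small on a bounded range of potentials.

**Proposition 4.4.** *Let $f(t)=t^\alpha/(\alpha(\alpha-1))$ with $\alpha\notin\mathbb Z$, and let $B>0$. Let $\varepsilon_n$ be the infimum, over $(n,0)$-rules, of the largest absolute bias in estimating $dD_f(W)[h]$ over $0\le W\le B$ and $|h|\le1$. Then*
$$\limsup_{n\to\infty}\varepsilon_n^{1/n}=\tanh(B/4).$$

### 4.3 Denoising diffusion

Consider now a finite-horizon sampler $X_{s+1}=f_s(X_s)+B_s$ for $0\le s<T$, where $X_0$ and the $B_s$ are independent standard Gaussians. After rescaling, this includes the Euler scheme of a denoising diffusion with an arbitrary network.

A rule now reads the maps $f_s$ and their perturbations at no more than $N$ adaptively chosen points in total. Simulating and backpropagating through $n$ trajectories uses $N=nT$ readings. Exactness is required for all smooth Lipschitz maps and all perturbations with coordinates in $\mathcal W$.

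**Proposition 4.5.** *Let $\rho$ be a density with $|\log\rho(x)|\le C(1+\|x\|^2)$. For every $N$, the objective $\mathrm{KL}(\mathrm{Law}(X_T)\|\rho)$ has no exact gradient rule with $N$ readings.*

In their image experiments, Marion et al. state a KL regularizer between output distributions and implement it by a KL between paths. Proposition 4.5 shows that some such substitution is necessary for unbiased gradients at a fixed cost.

**Limitations.** Our rules have a fixed size, work for every potential, and keep no running estimate of $Z$ or trained critic. The boundedness assumption of Theorem 4.1 excludes outputs that grow with $\nabla_xW$, as in score matching. For general objectives we classify exact rules only, and the classification of faithful rules remains open.

# APPENDIX

**Organization of the Appendix.** Section A.1 contains the polynomial lemma behind the negative results. Section A.2 proves the structure theorem, and Sections A.3–A.6 prove the remaining statements. Appendix B discusses earlier work.

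## A THEORETICAL ANALYSIS

We often use the following fact. A finite linear combination of means of $(n,m)$-rules is again such a mean, because the seed can select one term at random. The same holds for integrals over a parameter in $[0,1]$, under uniform bounds. These operations preserve boundedness and smoothness.

### A.1 A polynomial lemma

**Lemma A.1.** *Fix an $(n,m)$-rule, an input $(W,h)$, and pairs $(w_i,\eta_i)\in\mathcal W^2$, $i\le L$, with pairwise disjoint compact supports. For $\sigma\in\{0,1\}^L$, let*
$$(W_\sigma,h_\sigma)=(W,h)+\sum_i\sigma_i(w_i,\eta_i),$$
*and let $M(\sigma)$ be $Z(W_\sigma)^n$ times the mean output on this input. Then $M$ is a polynomial of degree at most $N$ in $\sigma$. Its average over $\{|\sigma|=k\}$ is a polynomial of degree at most $N$ in $k$.*

*Proof.* Draw $x_1,\dots,x_n$ independently from $\nu$ and use them as the particles. Then $M(\sigma)$ is the expectation of the output multiplied by $\prod_le^{-W_\sigma(x_l)}$.

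Fix $x$ and the seed. Each reading depends on at most one bit of $\sigma$, so the integrand is computed by a decision tree of depth at most $N$. The indicator of each leaf has degree at most $N$. Hence so do the integrand and its expectation. Finally, a product of $j$ distinct bits has average $\binom kj/\binom Lj$ over $\{|\sigma|=k\}$. ∎

### A.2 Proof of Theorem 4.1

Part 2 was proved in Section 3.2.

For part 3, start from $W=0$ and choose $N+1$ disjoint bumps, each adding $1$ to $Z$. If $\log Z$ had an $(n,m)$ value rule, Lemma A.1 would make $z^n\log z$ agree with a polynomial of degree at most $N$ at $N+2$ points. Its $(N+1)$-th derivative never vanishes, which contradicts Rolle's theorem. This also gives the uniqueness of $c$.

We now prove existence in part 1. We may assume that the rule never reads the same point twice. Instead of repeating a reading, it can reuse the answer and spend the reading at an unused point.

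**Hybrid runs.** Call an element of $\mathcal W^2$ a *color*. Given colors $\xi_l=(W_l,h_l)$ for $l\le N$, define a *hybrid run* as follows:

1. Draw the particles $x_1,\dots,x_n$ independently from $\nu$.
2. Run the rule, answering its $l$-th reading according to $\xi_l$.
3. Multiply the output by $\prod_{l\le n}e^{-W_l(x_l)}$.

Let $G(\xi_1,\dots,\xi_N)$ be the expected result. If every color equals $(W,h)$, exactness gives
$$G(\xi_1,\dots,\xi_N)=Z(W)^n\,dF(W)[h].\tag{5}$$
Extend $G$ multilinearly to formal real combinations $\xi=\sum_as_a[W_a,h_a]$. Set $Z(\xi)=\sum_as_aZ(W_a)$, and abbreviate $[W]=[W,0]$.

**Random mosaics.** Suppose that $\xi$ is a convex combination. Take a grid of cubes of side $\delta\in(0,1)$ with a uniform random shift. Choose smooth cutoffs $0\le\chi_Q\le1$, all translates of one function. Each $\chi_Q$ is supported inside the open cube $Q$ and equals $1$ on an open concentric cube of relative volume $1-\delta$, called its *core*.

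Give the cubes independent labels $a(Q)$ with law $(s_a)$, and put
$$(W^\delta,h^\delta)=\sum_Q\chi_Q\cdot(W_{a(Q)},h_{a(Q)})\in\mathcal W^2.$$

**Lemma A.2.** *As $\delta\to0$,*
$$\mathbb E\,dF(W^\delta)[h^\delta]\longrightarrow \frac{G(\xi,\dots,\xi)}{Z(\xi)^n}.$$

*Proof.* The values of the mosaics are uniformly bounded. Hence so are $Z(W^\delta)^{\pm1}$, all outputs of the rule, and $dF(W^\delta)[h^\delta]$.

Take independent labels $a_1,\dots,a_N$ with law $(s_a)$. Run the rule on the mosaic, with particles drawn from $\nu$, and generate labels only when they are needed. If the $l$-th reading is the first in its cube, give that cube the label $a_l$.

Compare this with the hybrid run that has the same particles and seed and has labels $a_1,\dots,a_N$. The hybrid run visits $N$ almost surely distinct points, which depend on neither $\delta$ nor the shift. The probability that one of them misses the cores is at most $N\delta$. The probability that two share a cube tends to zero. Outside these events the two runs coincide. By (5),
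$$\mathbb E\big[Z(W^\delta)^n\,dF(W^\delta)[h^\delta]\big]\to G(\xi,\dots,\xi).$$

Given the shift, $Z(W^\delta)$ is a sum of independent contributions from the cubes. Its conditional variance is $O(\sup_Q\nu(Q))$, which tends to zero. Its conditional mean differs from $Z(\xi)$ by at most a constant times the $\nu$-mass outside the cores, and this mass has expectation $\delta$. So $Z(W^\delta)\to Z(\xi)$ in probability, and the lemma follows. ∎

**Extending the objective.** The derivative of $F$ is bounded along each segment, so the fundamental theorem of calculus applies there. For a convex combination $\Lambda=\sum_as_a[W_a]$, formula (4), Lemma A.2 and dominated convergence give
$$\bar F(\Lambda):=\lim_{\delta\to0}\mathbb E\,F(W^\delta)=F(0)+\int_0^1\frac{G(\xi_t,\dots,\xi_t)}{Z(\xi_t)^n}\,dt,\qquad \xi_t=\sum_as_a[tW_a,W_a].$$
In particular, $\bar F$ is smooth in the weights, and $\bar F([W])=F(W)$.

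Suppose that $[0]$ has positive weight in $\Lambda$, and let $W'\in\mathcal W$. For small $\epsilon>0$, put
$$\xi_{t,\epsilon}=\Lambda+\epsilon([tW',W']-[0]).$$
Using the same labels for all $t$, its mosaics have the form $(W^\delta+th^\delta,h^\delta)$. Here $W^\delta$ is a mosaic for $\Lambda$, and $W^\delta+h^\delta$ is a mosaic for $\Lambda+\epsilon([W']-[0])$. Therefore
$$\bar F\big(\Lambda+\epsilon([W']-[0])\big)-\bar F(\Lambda)=\int_0^1\frac{G(\xi_{t,\epsilon},\dots,\xi_{t,\epsilon})}{Z(\xi_{t,\epsilon})^n}\,dt.$$
Lemma A.2 with $h^\delta=0$ gives $G(\Lambda,\dots,\Lambda)=0$. Expanding in $\epsilon$, the derivative of $\bar F$ in the direction $[W']-[0]$ is $\Omega_{W'}(\Lambda)/Z(\Lambda)^n$, where
$$\Omega_{W'}(\Lambda)=\sum_{l=1}^N\int_0^1G\big(\Lambda,\dots,\underbrace{[tW',W']-[0]}_{\text{slot }l},\dots,\Lambda\big)\,dt.\tag{6}$$
This is a homogeneous polynomial of degree $N-1$ in $\Lambda$. It is also defined for combinations with negative coefficients.

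**The residue.** Let $b$ be the constant potential $-\log2$, and let $e=[b]-[0]$, so that $Z(e)=1$. Fix $W$, write $Z_W=Z(W)$, and define
$$y(s)=(1-s)([0]-e)+s([W]-Z_We),\qquad \Lambda(s,z)=y(s)+ze.$$
Then $Z(\Lambda(s,z))=z$. On the triangle with vertices $(0,1)$, $(0,2)$ and $(1,Z_W)$, the combination $\Lambda(s,z)$ is convex. It equals $[0]$, $[b]$ and $[W]$ at these vertices.

Define polynomials $A_j,B_j$ by
$$\Omega_b(\Lambda(s,z))=\sum_{j=0}^{N-1}A_j(s)z^j,\qquad \big(\Omega_W-(Z_W-1)\Omega_b\big)(\Lambda(s,z))=\sum_{j=0}^{N-1}B_j(s)z^j.$$
We have $\partial_z\Lambda=e$ and $\partial_s\Lambda=([W]-[0])-(Z_W-1)e$. So, inside the triangle,
$$\partial_z\bar F=\sum_jA_j(s)z^{j-n},\qquad \partial_s\bar F=\sum_jB_j(s)z^{j-n}.$$
Set $A_{-1}=B_N=0$. Equality of the mixed derivatives gives
$$A_j'=(j+1-n)B_{j+1},\qquad -1\le j\le N-1.\tag{7}$$
In particular, $B_0=0$ and $A_{n-1}$ is a constant $c$. Each $A_j(0)$ is built from constant colors alone, so **$c=A_{n-1}(0)$ does not depend on $W$**.

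By (7), both partial derivatives of
$$\bar F(\Lambda(s,z))-c\log z-\sum_{j\ne n-1}\frac{A_j(s)\,z^{j+1-n}}{j+1-n}-\int_0^sB_n(r)\,dr$$
vanish. This expression is therefore constant on the closed triangle. Its value $C$ at $(0,1)$ does not depend on $W$. Evaluating at $(1,Z_W)$ gives
$$F(W)-c\log Z_W=C+\sum_{j\ne n-1}\frac{A_j(1)\,Z_W^{j+1-n}}{j+1-n}+\int_0^1B_n(s)\,ds.\tag{8}$$

**Constructing the value rule.** Expand the right side of (8) by multilinearity. We obtain a linear combination of terms $Z_W^k\,G(\xi_1,\dots,\xi_N)$, integrated over $s$ and $t$, with bounded coefficients independent of $W$. Each color is $[W]$, $[tW,W]$, or a known constant pair. Let $i$ be the number of slots that involve $W$.

- In $A_j(1)$, exactly $N-1-j$ slots hold $y(1)=[W]-Z_We$, and the others hold constants. Choosing $[W]$ in $i$ of them gives $k=(N-1-j-i)+(j+1-n)=m-i$, with $i\le N-1$.
- The term $B_n$ vanishes if $m=0$. Otherwise $m-1$ slots hold $y(s)$, and each contributes at most one to $k+i$. The distinguished slot of $\Omega_W$, or the factor $Z_W-1$, contributes at most one more. Hence $k\ge0$ and $k+i\le m$.

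If $k\ge0$, simulate the hybrid run, using the seed to draw from $\nu$. This reads $W$ at $i$ points. Multiply the result by $\prod_{l\le k}e^{-W(Y_l)}$ with fresh independent $Y_l\sim\nu$. This estimates the term with no particles and at most $m$ readings.

If $k<0$, then $i=m+|k|$ and $|k|\le n-1$. At least $|k|$ of the first $n$ slots must hold $[W]$. Use particles from $\pi_W$ as the positions of $|k|$ such slots, and omit their weights $e^{-W}$. This divides the expectation of the hybrid run by $Z_W^{|k|}$. The other slots holding $[W]$ require exactly $m$ readings.

Every term thus has a bounded $(n-1,m)$ value rule, with bounds uniform in $s$ and $t$. If the original rule is smooth, all positions in these simulations are independent of the answers, and the resulting rules are smooth. ∎

### A.3 Proof of Corollary 4.2

All the listed objectives have the stated rules, by (3) or by direct differentiation. For necessity, we average each value rule over its seed, conditionally on its points. We use $dF(W)[1]=0$, $d\log Z[1]=-1$, and the following observation.

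(∗) *Let $\gamma(y,v)$ be smooth in $v$ with bounds as in Definition 2.1. If $\int\gamma(y,W(y))\,\mu(dy)$ does not depend on $W$, then $\gamma(y,\cdot)$ is constant for $\mu$-almost every $y$.*

Indeed, differentiation at $W\equiv v$ gives $\int\partial_v\gamma(y,v)h(y)\,d\mu=0$ for all $h\in\mathcal W$. Apply this to rational $v$ and use continuity.

**Case $(2,0)$.** Theorem 4.1 gives $F=c\log Z+\mathbb E_{\pi_W}g(X,W(X))$. The identity $dF[1]=0$ becomes
$$\int(\partial_vg(x,W(x))-c)\,e^{-W(x)}\,d\nu=0.$$
By (∗), $(\partial_vg-c)e^{-v}$ is a function $k(x)$, and $\int k\,d\nu=0$. Hence $g=cv+k(x)e^v-R(x)$ with $R$ bounded. This gives $F=-c\,\mathrm{KL}(\pi_W\|\nu)-\mathbb E_{\pi_W}R$.

**Case $(1,1)$.** Now $F=c\log Z+\int g(y,W(y))\,d\mu$, and $\int\partial_vg(y,W(y))\,d\mu=c$. By (∗), $g$ is affine in $v$. Hence $F=\text{const}+\int(W+\log Z)\,d\lambda$ for a finite signed measure $\lambda$ of mass $c$.

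**Case $(0,2)$.** By (4), $F=\int g(y,y',W(y),W(y'))\,d\mu$. Swapping the points at random makes $g$ and $\mu$ symmetric. The same integral with $\gamma=(\partial_v+\partial_{v'})g$ in place of $g$ vanishes for every $W$.

Take $W$ equal to constants $v,v'$ on two disjoint closed balls, and differentiate in two directions supported in these balls. This gives $\partial_v\partial_{v'}\gamma=0$ for $\mu$-almost every pair with $y\ne y'$. For such pairs, $\partial_v\partial_{v'}g$ depends on $(v,v')$ only through $v-v'$. So $g$ is a function of $v-v'$, plus a function of $v$, plus a function of $v'$.

The last two terms, together with the contribution of $\{y=y'\}$, form a one-point functional invariant under adding constants to $W$. By the previous case with $c=0$, it equals $\text{const}+\int W\,d\lambda$ with $\lambda$ of mass zero. Finally, $\int W\,d\lambda=\iint(W(y)-W(y'))\,\lambda(dy)\nu(dy')$ is itself a comparison loss. ∎

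### A.4 Proof of Theorem 4.3

For $a,z>0$, define $\varphi_a(z)=f'(a/z)-f'(1/z)$. We prove part 2 first.

**A common denominator.** Fix $a_1,\dots,a_J>0$, put $a_0=1$, and let $L>N$. There are balls of arbitrarily small $\nu$-mass on which $R$ is not almost everywhere constant. Choose such a ball $S_0$, and further balls $S_1,\dots,S_J$, all with disjoint closures and with $\sum_ja_j\nu(S_j)<1/L$.

Choose $W\in\mathcal W$ with $e^{-W}=a_j$ on $S_j$ and $Z(W)=1/L$. Away from these balls, place $L^2-1$ disjoint bumps, each adding $1/L$ to $Z$. The resulting potentials satisfy $Z(W_\sigma)=(1+|\sigma|)/L$.

Take $h_0\in C_c^\infty(S_0)$ with $\int h_0\,d\nu=0$ and $\int Rh_0\,d\nu=1$. Take $\zeta_j\in C_c^\infty(S_j)$ with $\int\zeta_j\,d\nu=1$, and for $j\ge1$ set
$$h_j=\zeta_0-\zeta_j/a_j-h_0\int R(\zeta_0-\zeta_j)\,d\nu.$$
All these directions have mean zero under every $\pi_{W_\sigma}$. With $z=Z(W_\sigma)$, formula (2) gives
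$$dF(W_\sigma)[h_0]=1/z,\qquad dF(W_\sigma)[h_j]=\varphi_{a_j}(z)/z.$$
The factor $\kappa(W_\sigma)>0$ of a faithful rule is the same in all directions. Lemma A.1 therefore gives polynomials $Q_0,\dots,Q_J$ of degree at most $N$ such that
$$Q_0>0\quad\text{and}\quad Q_j=\varphi_{a_j}Q_0\quad\text{on }\{1/L,2/L,\dots,L\}.$$

Rescale so that the coefficient vector of $Q_0$ has norm one. Interpolation at $1,\dots,N+1$ bounds the coefficients of each $Q_j$ uniformly in $L$. Let $L\to\infty$ along a subsequence on which all coefficients converge. By continuity, $Q_j=\varphi_{a_j}Q_0$ holds on $(0,\infty)$ for the limits, and $Q_0\not\equiv0$. So any finitely many of the $\varphi_a$ are rational functions with a common denominator of degree at most $N$.

**Excluding nonzero poles.** We have
$$\varphi_{aa'}(z)-\varphi_{a'}(z)=\varphi_a(z/a').$$
If $\varphi_a$ had a complex pole $z_0\ne0$, any common denominator of $\varphi_{aa'}$ and $\varphi_{a'}$ would vanish at $a'z_0$. Taking $N+1$ values of $a'$ contradicts the degree bound. Hence every $\varphi_a$ lies in the span of $z^{-N},\dots,z^N$.

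Put $\phi(s)=f'(e^s)$ and $\mathcal D=\prod_{|j|\le N}(\partial_s-j)$. We have shown that $\mathcal D$ annihilates $\phi(\cdot+r)-\phi$ for every real $r$. The distribution $\mathcal D\phi$ is thus translation invariant, so $\mathcal D\phi'=0$. It follows that $\phi'$ is a linear combination of the $e^{js}$. Hence $f''$ is a Laurent polynomial, proving part 2.

**Two-level potentials.** Divide $\mathbb R^d$, up to a null set, into $L$ open slabs of equal $\nu$-mass. Let $\chi_i$ be a smooth $[0,1]$-valued cutoff compactly supported in slab $i$. For $u>0$, take
$$h_\sigma=\sum_i\sigma_i\chi_i,\qquad W_\sigma=-(\log u)\,h_\sigma.$$
Let the cutoffs tend pointwise to the indicators of the slabs. With $t=|\sigma|/L$, formula (2) gives
$$Z(W_\sigma)\to z=1+t(u-1),\qquad dD_f(W_\sigma)[h_\sigma]\to-\frac{u\,t(1-t)}{z^2}\,\varphi_u(z).\tag{9}$$
The degree bounds of Lemma A.1 persist under these limits.

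**Necessity in part 1.** An exact rule for $D_f$ gives one for $D_f-\mathbb E_\pi R$ after adding two particles. By part 2, $t^2f''(t)=\sum_kc_kt^k$ is a finite sum. Then
$$\varphi_2(z)=\sum_kc_k\mu_kz^{1-k},\qquad \mu_k=\int_1^2r^{k-2}\,dr>0.$$
By Lemma A.1 and (9) with $u=2$, the Laurent polynomial
$$(z-1)(2-z)\sum_kc_k\mu_k\,z^{n-1-k}$$
agrees at $L+1$ points with a polynomial of degree at most $N$. For large $L$ they must be identical. Comparing lowest powers gives $k\le n-1$ whenever $c_k\ne0$. Comparing highest powers gives $n+1-k\le N$, that is, $k\ge1-m$.

**Sufficiency in part 1.** Affine terms of $f$ contribute only a constant. We treat each exponent $k$ separately.

- For $k\ge2$, $\int(d\pi_W/d\nu)^kd\nu=Z^{1-k}\,\mathbb E_{\pi_W}e^{(1-k)W}$. By (1) it has a smooth $(k,0)$ value rule, and so a $(k+1,0)$ gradient rule.
- The exponents $k=1$ and $k=0$ give the two KL divergences. By (3) they have $(2,0)$ and $(1,1)$ gradient rules.
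- For $k\le-1$, $\int(d\pi_W/d\nu)^kd\nu=Z^{-k}\,\mathbb E_\nu e^{-kW}$ has a smooth $(0,1-k)$ value rule, which we differentiate directly. ∎

### A.5 Proof of Proposition 4.4

Let $E_n(g)$ be the best uniform error in approximating $g$ on $[1,e^B]$ by polynomials of degree at most $n$. Bernstein's theorem (DeVore and Lorentz, 1993, Chapter 7) states that $\limsup E_n(g)^{1/n}=1/\varrho$. Here $\varrho$ is computed from the largest ellipse with foci $1,e^B$ inside which $g$ is analytic: it is the sum of the semiaxes divided by $(e^B-1)/2$.

Both
$$g_1(y)=y^{\alpha-1}\quad\text{and}\quad g_2(y)=(y-1)(e^B-y)\,y^{\alpha-1}$$
have a branch point at $0$ and are analytic off $(-\infty,0]$. The ellipse through $0$ has $\varrho=\coth(B/4)$.

**Upper bound.** With $y=1/Z\in[1,e^B]$, formula (2) reads
$$dD_f(W)[h]=\frac{g_1(y)}{1-\alpha}\operatorname{Cov}_{\pi_W}(e^{(1-\alpha)W},h).$$
Two particles estimate the covariance, which is bounded on the given class. By (1), the other $n-2$ particles estimate any polynomial in $y$ of degree at most $n-2$. Hence $\varepsilon_n\le C_{\alpha,B}\,E_{n-2}(g_1)$.

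**Lower bound.** Take a rule with bias at most $\varepsilon$, and use (9) with $u=e^{-B}$. In terms of $y=1/z$, the limiting derivative is $C'g_2(y)$, with $C'\ne0$ depending only on $\alpha$ and $B$.

The means of the rule are bounded, so they converge along a subsequence of cutoffs. Lemma A.1 gives a polynomial $Q$ of degree at most $n$ such that
$$|z^{-n}Q(z)-C'g_2(1/z)|\le\varepsilon$$
at all grid points $t=k/L$. Let $L\to\infty$ through multiples of $n$. The grids contain $n+1$ fixed points, so the polynomials have a convergent subsequence, and the inequality extends to all $z\in[e^{-B},1]$. Since $z^{-n}Q(z)$ is a polynomial of degree at most $n$ in $y$, we get $\varepsilon\ge|C'|E_n(g_2)$. ∎

### A.6 Proof of Proposition 4.5

Take $f_s=0$ for $s<T-1$, so that $X_{T-1}$ is standard Gaussian. Take $f_{T-1}=r\,e_1\sum_i\sigma_i\chi_i$, where $r\in[0,1]$, $e_1$ is a unit vector, and the $\chi_i$ are cutoffs in $L$ slabs of equal Gaussian mass. Let $K(r,\sigma)$ be the objective.

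If an exact rule exists, the decision tree argument of Lemma A.1 shows that $\partial_rK(r,\cdot)$ has degree at most $N$. Every coefficient of $K(r,\cdot)$ of higher degree is thus constant in $r$, and it vanishes at $r=0$. So $K(1,\cdot)$ has degree at most $N$.

Let the cutoffs tend to indicators. The output density tends to
$$p_t=(1-t)\,\mathcal N(0,I)+t\,\mathcal N(e_1,I),\qquad t=|\sigma|/L.$$
All the densities involved have common Gaussian upper and lower bounds, so the objectives converge. Hence $t\mapsto\mathrm{KL}(p_t\|\rho)$ agrees with a polynomial of degree at most $N$ at $L+1$ points. But for $0<t<1$ and every $j\ge1$,
$$\frac{d^{2j}}{dt^{2j}}\mathrm{KL}(p_t\|\rho)=(2j-2)!\int\frac{(p_1-p_0)^{2j}}{p_t^{2j-1}}>0.$$
Taking $L=2j>N$ contradicts Rolle's theorem. ∎

## B ADDITIONAL RELATED WORK

**Unbiased estimation.** Halmos (1946) and Bickel and Lehmann (1969) relate unbiased estimation from $n$ samples to polynomial dependence on the distribution. Bińkowski et al. (2018) use this to rule out unbiased estimators of many integral probability metrics, and Proposition 4.5 adapts the same reasoning. That theory does not apply directly once the potential can be read. For example, $\mathrm{KL}(\pi\|\nu)$ is not polynomial in $\pi$, yet two particles give its gradient.

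**Uniqueness of logarithmic objectives.** Parry et al. (2012) classify proper local scoring rules on the line, and find that only their log-score component requires normalization. This is the closest precedent for the form of Theorem 4.1, and it concerns scores evaluated at one data point. Chen et al. (2023) prove that KL is the only $f$-divergence whose gradient flow is unchanged when the target density is rescaled. Crucinio (2025) proves the analogue for Bregman divergences and studies a relaxed form of the condition. These works ask whether the normalizing constant cancels. We ask whether any finite computation with samples can remove it, which admits more divergences. Baudot and Bennequin (2015) characterize entropy as a unique cohomology class in a different setting, based on the chain rule.

**Using other resources.** Yu et al. (2020) train energy-based models under general $f$-divergences by learning a critic. Chopin et al. (2025) estimate nonlinear functions of expectations without bias from a random, unbounded number of samples. Theorem 4.3 identifies the divergences for which some resource beyond a fixed batch is necessary.

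**Proof techniques.** Lemma A.1 combines the degree bound for decision trees (see Nisan and Szegedy, 1994) with the symmetrization of Minsky and Papert (1969). The mosaics are fine mixtures of the kind used to generate Young measures, and (6) is an analogue of the formula of Russo (1981). The passage from (7) to (8) is an elementary case of pole reduction for closed rational forms (Griffiths, 1969). The new steps are to obtain such a form from an arbitrary adaptive gradient rule, and to turn its primitive back into an estimator with one particle fewer.
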